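\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LL}{\mathrm{LL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Mixtures Suffice: A sub-Gaussian Comparison Theorem for Regret and Its Exact $\ln\ln T$ Price}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, in any dimension, whatever regret a betting strategy can guarantee after $T$ rounds of an exactly Gaussian game, a fixed Robbins-type mixture guarantees on every path of the sub-Gaussian game, as long as the variance process $V_t$ is at most $T/9$. The guarantee may depend arbitrarily on the comparator, and it suffers no additive or multiplicative loss. The convex-order form of Talagrand's sub-Gaussian comparison theorem is the first-order term of this statement. Matching a strategy at all horizons at once, up to a constant change of horizon, has an additive price. We show that a nondecreasing price $h(V_t)+O(1)$ suffices in all dimensions if and only if $\int^\infty e^{-h(v)}\,dv/v<\infty$, and that in dimension $d$ the price has order $\min\{d,\ln\ln V_t\}$. We also prove a precise form of a conjecture of Agrawal and Ramdas: any supermartingale that certifies a concentration inequality has small regret on its own Ville event. As applications, we obtain iterated-logarithm regret and concentration bounds in every norm, with sharp leading constants and with the Gaussian width in place of the dimension.
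\end{abstract}

\section{Introduction}

Robbins' method of mixtures \citep{robbins1970} is a rigid way to bet. The gambler spreads a unit of capital over constant bets before seeing any data, and never moves it again. The reward for this rigidity is robustness: the resulting wealth obeys Ville's inequality for every sub-Gaussian process, including heavy-tailed self-normalized ones. \citet{ar2025} showed that one such mixture, in one dimension, also satisfies a path-wise regret bound, which is of order $\ln\ln V_t$ on the ``Ville event'' that the wealth stays below $1/\alpha$. They conjectured that a conditional regret bound of this kind underlies every inequality proved through Ville's, and they asked for a full account of how concentration, regret and betting are related.

This paper gives such an account for the sub-Gaussian game, in every dimension. We ask which guarantees can be achieved by \emph{some} prior. Our benchmark is a far more powerful gambler, whose bets need only be fair for iid standard Gaussian data. This gambler may buy any payoff that is fair for that one distribution, and may rebalance after every round. Such strategies include all sequential codes, and most of them are invalid for sub-Gaussian data. Nevertheless:
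\begin{quote}
What a Gaussian gambler can guarantee at one horizon, a mixture can guarantee at a ninth of that horizon. Doing so at all horizons at once costs an additive $\ln\ln V_t$, and this cost is unavoidable.
\end{quote}

\paragraph{Contributions.}
\begin{enumerate}
\item We prove the conjecture of \citet{ar2025} in the following form (Theorem~\ref{th:conj}). Under any iid null, if an arbitrary nonnegative supermartingale certifies a boundary for a family of bets, then on its Ville event its regret against these bets is at most that boundary, read at a later time, minus $\ln(1/\alpha)$, plus an overshoot term. An iterated-logarithm boundary forces iterated-logarithm regret with the same leading constant.

\item Our main result (Theorem~\ref{th:main}) transfers every Gaussian regret guarantee at horizon $T$ to a mixture, for all $V_t\le T/9$. It yields a sub-Gaussian comparison theorem for suprema of exponential martingales (Corollary~\ref{cor:comp}), which contains the comparison theorems for random vectors of \citet{talagrand1987} and \citet{vanhandel2025}. The constant $9$ cannot be replaced by any number below $4$.

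\item We determine the additive price of matching a strategy at all horizons (Theorems~\ref{th:anytime} and~\ref{th:lower}). Uniformly over the dimension, it is characterized by an integral test. In dimension $d$, it has order $\min\{d,\ln\ln V_t\}$.

\item For every norm, we give one mixture whose regret is eventually $(1+o(1))\ln\ln V_t$, with explicit remainder terms that involve only the Gaussian width (Corollary~\ref{cor:lil}). We also show that every symmetric convex time-uniform inequality for the Gaussian random walk, however it was proved, follows from a mixture after a universal dilation (Corollary~\ref{cor:all}).
\end{enumerate}

\paragraph{Paper outline.} Section~\ref{sec:prelim} contains the setup, the tools we use, and related work. Section~\ref{sec:warm} treats the conjecture as a warm-up. Section~\ref{sec:main} presents the main theorem and its consequences, and Section~\ref{sec:trade} gives the lower bounds. Section~\ref{sec:conc} lists what remains open. Proofs omitted from the main text are in the appendices.

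\section{Preliminaries: Background and Literature}\label{sec:prelim}

\subsection{Setup}

Let $(S_t,V_t)_{t\ge1}$ be any sequence in $\R^d\times(0,\infty)$. One should think of $S_t$ as a sum of observations and of $V_t$ as its accumulated variance. We write $|\cdot|$ for the Euclidean norm and $Z$ for a standard Gaussian vector. For a bet $\theta\in\R^d$ and a prior $\pi$ on $\R^d$, put
\[
f(\theta;s,v):=\ip{\theta}{s}-\frac{v|\theta|^2}{2},\qquad
W_\pi(s,v):=\int e^{f(\eta;s,v)}\,\pi(d\eta).
\]
The mixture wealth is $W_t:=W_\pi(S_t,V_t)$, and its Ville event is $\calE_\alpha:=\{\sup_t W_t\le1/\alpha\}$. The worst-case regret of the mixture against $\theta$ is
\[
r_\pi(\theta,v):=\sup_{s\in\R^d}\ \big[f(\theta;s,v)-\ln W_\pi(s,v)\big].
\]
A bound on $r_\pi$ thus holds on every path, however large the observations are.

Let $G_t$ be the sum of $t$ independent standard Gaussian vectors in $\R^d$.

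\begin{definition}[Gaussian strategy]
A Gaussian strategy is a nonnegative supermartingale $(U_t)_{t\ge0}$ in the filtration of $(G_t)$, with $U_0=1$. Its regret against $\theta$ is
\[
r_U(\theta,t):=\operatorname{ess\,sup}\ \big[f(\theta;G_t,t)-\ln U_t\big]\in[0,\infty].
\]
A function $r:\R^d\to[0,\infty]$ is \emph{attainable at horizon} $T>0$ if
\begin{equation}\label{eq:attain}
\E\sup_\theta\ \exp\{f(\theta;\sqrt T Z,T)-r(\theta)\}\le1 .
\end{equation}
\end{definition}

Since $e^{f(\theta;G_t,t)}$ is a martingale, $r_U(\theta,t)$ is nondecreasing in $t$. A supremum of continuous functions on $\R^d$ equals the supremum of a countable subfamily, so $r_U(\cdot,T)$ is attainable at horizon $T$. Condition~\eqref{eq:attain} is the comparator-dependent form of the condition of \citet{shtarkov1987}. A restricted class of comparators is encoded by setting $r=\infty$ outside it.

\subsection{Background}

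\paragraph{Sub-Gaussian processes.} We call an adapted process $(S_t,V_t)$ \emph{sub-Gaussian} if $\E e^{f(\eta;S_\tau,V_\tau)}\le1$ for all $\eta$ and all bounded stopping times $\tau$. This holds whenever each $e^{f(\eta;S_t,V_t)}$ is dominated by a supermartingale started at $1$ \citep{howard2020}. Examples are sums of conditionally $1$-sub-Gaussian vectors, with $V_t=t$, and sums of arbitrary conditionally symmetric vectors $X_i$, with $V_t$ at least the largest eigenvalue of $\sum_{i\le t}X_iX_i^\top$. For a sub-Gaussian process, Fubini's theorem and Ville's argument give $P[\calE_\alpha]\ge1-\alpha$ for every prior.

\paragraph{Information and estimation.} The Donsker--Varadhan inequality states that
\begin{equation}\label{eq:dv}
\ln\int e^{\phi}\,d\pi\ \ge\ \int\phi\,d\kappa-\KL(\kappa\|\pi)
\end{equation}
for probability measures $\kappa,\pi$ and $\phi\in L^1(\kappa)$. Taking $\phi$ linear shows that a law $\kappa$ with mean $\mu$ satisfies
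\begin{equation}\label{eq:klmean}
\KL\big(\kappa\,\|\,N(y,tI_d)\big)\ge\frac{|\mu-y|^2}{2t}.
\end{equation}
Let $\theta$ be a random vector with finitely many values, and let $B$ be an independent Brownian motion. Put
\begin{equation}\label{eq:channel}
Y_t:=t\theta+B_t,\qquad \hat\theta_t:=\E[\theta\mid Y_s,\ s\le t],\qquad m(t):=\E|\theta-\hat\theta_t|^2 .
\end{equation}
Then $\hat\theta_t$ is a bounded continuous martingale that converges to $\theta$, and $m$ decreases to zero exponentially fast. The mutual information is given by \citep{duncan1970,gsv2005}
\begin{equation}\label{eq:immse}
I\big(\theta;(Y_s)_{s\le t}\big)=I(\theta;Y_t)=\frac12\int_0^t m(s)\,ds .
\end{equation}

\paragraph{The Wills functional.} For every bounded nonempty $A\subset\R^d$ \citep{mcmullen1991,vitale1996},
\begin{equation}\label{eq:wills}
\ln\E\sup_{\theta\in A}e^{\ip{\theta}{Z}-|\theta|^2/2}\ \le\ \E\sup_{\theta\in A}\ip{\theta}{Z}.
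\end{equation}

\paragraph{Compactness.} The sub-probability measures on $\R^d$ form a compact set in the vague topology. For $v>0$, the function $e^{f(\cdot;s,v)}$ is continuous and vanishes at infinity, so $\pi\mapsto W_\pi(s,v)$ is continuous on this set. Adding mass only increases $W_\pi$. Hence, if every finite subfamily of a family of lower bounds on the values $W_\pi(s,v)$ can be met by a sub-probability measure, then one prior meets them all.

\subsection{Literature Review}

Conditional regret was introduced by \citet{ar2025}. They point out that mixture-based proofs of concentration usually pass through an explicit lower bound on the wealth, from which a regret bound can be read off. Theorem~\ref{th:conj} needs no information about the proof or about the form of the supermartingale. For bounded data, see \citet{orabona2023} and \citet{ar2026}. \citet{rakhlin2017} establish an equivalence between martingale tail bounds and the existence of \emph{some} strategy with small regret. Our results concern the given supermartingale, or a fixed mixture.

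In universal coding, mixtures are known to be asymptotically optimal for regular models of fixed dimension \citep{grunwald2007}. \citet{ryabko2016} shows, for arbitrary classes of processes, that a mixture matches the asymptotic average expected loss of any predictor. \citet{mourtada2023} determines, up to constant factors, the minimax regret for an arbitrary set of Gaussian means. The strategy there is normalized maximum likelihood, which need not be fair for sub-Gaussian data. Our comparison is nonasymptotic, path-wise and comparator by comparator.

\citet{talagrand1987} proved that the expected supremum of a sub-Gaussian process is at most a constant times that of the corresponding Gaussian process. Building on \citet{liu2025}, \citet{vanhandel2025} strengthened this to $\E\phi(S)\le\E\phi(cZ)$ for every $1$-sub-Gaussian vector $S$ and every convex $\phi$. Further treatments of this convex-order theorem include the short proof of \citet{song2026} and the information-theoretic preprint \citet{iest2026}. \citet{zadik2026} gave a Bayesian proof of the majorizing measure lower bound; see also \citet{pathak2026}.

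Our proof borrows three ideas. Lemma~\ref{lem:area} adapts Zadik's argument, which integrates the error of a maximizer over all signal strengths. Lemma~\ref{lem:replica} is a relative of the lower bound on mutual information of \citet{haussler1997}. Lemma~\ref{lem:unbiased} removes bias by random truncation, as in \citet{rhee2015}.

\section{Warm-up: Conditional Regret of an Arbitrary Supermartingale}\label{sec:warm}

We say that a nonnegative supermartingale $W$ \emph{certifies} a statement at level $\alpha$ if the statement holds almost surely on $\calE_\alpha=\{\sup_tW_t\le1/\alpha\}$. Every proof by Ville's inequality produces such a certificate. The Ville event bounds $W_t$ from above, while a regret bound requires a bound from below. In fact, good strategies often have $W_t\to0$ under the null \citep{wang2026}. The next theorem shows that a certificate cannot lose money too quickly.

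\begin{theorem}\label{th:conj}
Let $X_1,X_2,\dots$ be iid with law $P$ on any space, let $W$ be any nonnegative supermartingale in their filtration $(\calF_t)$, and let $(b_t)$ be a nondecreasing sequence.
\begin{enumerate}
\item Let $dQ=e^{\ell}dP$ be a probability measure with $\E_Q\ell>0$ and $\E_Q\ell^2<\infty$, and let $\Lambda_t:=\sum_{i\le t}\ell(X_i)$ be the log-wealth of the corresponding constant bet. Suppose that $W$ certifies $\{\forall t:\Lambda_t\le b_t\}$. Then, almost surely on $\calE_\alpha$, for all $t<T$ such that $Q[\Lambda_T>b_T\mid\calF_t]\ge1/2$,
\[
\Lambda_t-\ln W_t\ \le\ b_T-\ln\frac1\alpha+\ln2+\frac{2\,\E_Q\ell^2}{\E_Q\ell}.
\]
\item Let $P=N(0,I_d)$, let $A$ be a symmetric set of unit vectors, and let $L_t^*:=\sup_{u\in A}\ip{u}{G_t}^2/(2t)$ be the best log-wealth among the multiples of vectors in $A$. Suppose that $W$ certifies $\{\forall t:L_t^*\le b_t\}$. Then, almost surely on $\calE_\alpha$, for all $t$ and all $T\ge2t(b_T+2)$,
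\begin{equation}\label{eq:conj}
R_t:=L_t^*-\ln W_t\ \le\ b_T-\ln\frac1\alpha+8+\frac{2b_t}{t}.
\end{equation}
\end{enumerate}
\end{theorem}

For example, if $b_t=(c+o(1))\ln\ln t$, then the choice $T=t^2$ gives $R_t\le(c+o(1))\ln\ln t$ on $\calE_\alpha$. If $b_t=(c+o(1))\ln t$, then $T=\lceil t\ln^2t\rceil$ gives $R_t\le(c+o(1))\ln t$. So the two rates found by \citet{ar2025} are shared by all supermartingales that prove the corresponding inequalities.

The reason is that the boundary can still be crossed after time $t$, and $W$ must then exceed $1/\alpha$. It must therefore hold at least $1/\alpha$ times the conditional probability of a later crossing. Wald's change of measure expresses this probability through the current wealth of the rival bet. The proof is in Appendix~\ref{app:warm}.

\begin{remark}
The comparators must be tied to the inequality being certified. The martingale $e^{G_t-t/2}$ certifies a linear boundary, but its regret against the bet $\theta=0$ grows linearly on its Ville event.
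\end{remark}

\section{Main Result: Every Gaussian Guarantee Is a Mixture Guarantee}\label{sec:main}

We now pass from regret to mixtures.

\begin{theorem}\label{th:main}
Let $d\ge1$, and let $r$ be attainable at horizon $T$. For instance, $r$ may be $r_U(\cdot,T)$ for any Gaussian strategy $U$. Then there is a prior $\pi$ on $\R^d$ such that
\begin{equation}\label{eq:main}
r_\pi(\theta,v)\le r(\theta)\qquad\text{for all }\theta\in\R^d\text{ and all }0<v\le T/9 .
\end{equation}
\end{theorem}

The prior may charge bets outside the set of comparators $\{r<\infty\}$. Its wealth is valid for every sub-Gaussian process, although the strategy we started from was only required to be valid for Gaussian data.

\paragraph{A comparison theorem for exponential martingales.} Taking expectations in~\eqref{eq:main} gives the following statement.

\begin{corollary}\label{cor:comp}
Let $(S,V)$ be a random pair in $\R^d\times(0,1]$ with $\E e^{f(\eta;S,V)}\le1$ for all $\eta$. Then, for every $r:\R^d\to(-\infty,\infty]$,
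\begin{equation}\label{eq:comp}
\E\sup_\theta\ e^{\ip{\theta}{S}-V|\theta|^2/2-r(\theta)}\ \le\ \E\sup_\theta\ e^{3\ip{\theta}{Z}-9|\theta|^2/2-r(\theta)} .
\end{equation}
\end{corollary}

\begin{proof}
We may assume that the right side is positive and finite and, after adding a constant to $r$, that it equals $1$. Then $r$ is attainable at horizon $9$. By Theorem~\ref{th:main}, the left side is at most $\E W_\pi(S,V)\le1$.
\end{proof}

Apply~\eqref{eq:comp} to finitely many bets $\varepsilon\theta_i$ with penalties $\varepsilon r_i$, subtract $1$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This gives $\E\phi(S)\le\E\phi(3Z)$ for $\phi(s)=\max_i(\ip{\theta_i}{s}-r_i)$, and hence for all convex $\phi$. Thus the convex-order theorem is the first-order term of~\eqref{eq:comp}. Applying the convex-order theorem directly to the left side of~\eqref{eq:comp}, with $V=1$, would inflate the noise and leave the compensator unchanged. That loses a factor $e^{4|\theta|^2}$ already for a single bet, which amounts to regret linear in the horizon. In~\eqref{eq:comp}, a single bet loses nothing.

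\paragraph{Concentration in an arbitrary norm.} Let $\|\cdot\|$ be a seminorm, and put $\sigma:=\max_{|x|=1}\|x\|$ and $w:=\E\|Z\|$. We can write $\|s\|=\sup_{u\in A}\ip{u}{s}$, where $A$ lies in the Euclidean ball of radius $\sigma$. Fix $\lambda,n>0$. By~\eqref{eq:wills}, the function equal to $3\lambda w\sqrt n$ on $\lambda A$, and to $\infty$ elsewhere, is attainable at horizon $9n$. So some prior satisfies
\begin{equation}\label{eq:norm}
\ln W_\pi(s,v)\ \ge\ \lambda\|s\|-\frac{\lambda^2\sigma^2v}{2}-3\lambda w\sqrt n\qquad\text{for all $s$ and all }0<v\le n .
\end{equation}
For $(S,V)$ as in Corollary~\ref{cor:comp} and $\sigma,x>0$, Markov's inequality with $n=1$ and $\lambda=x/\sigma$ gives
\[
P\big[\|S\|\ge3w+\sigma x\big]\le e^{-x^2/2}.
\]
The deviation term has exactly its Gaussian value. For Euclidean norms this is known from \citet{hsu2012}. For general norms, generic chaining or the convex-order theorem gives a constant multiple of $\sigma x$. The exact value is what lets us keep the leading constant in the iterated logarithm. Put
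\[
\LL(v):=\ln(e+|\ln v|)+2\ln\ln(e+|\ln v|).
\]

\begin{corollary}\label{cor:lil}
For every seminorm with $\sigma=1$ there is a prior with the following properties. Write $z_t:=\|S_t\|/\sqrt{V_t}$ and $R_t:=z_t^2/2-\ln W_t$. On every path and for all $t$,
\begin{equation}\label{eq:lilpath}
R_t\le\LL(V_t)+3w(z_t+3)+5\ln(z_t+4)+3 .
\end{equation}
On $\calE_\alpha$, with a universal constant $C$ and for all $t$,
\[
z_t\le\sqrt{2\,\LL(V_t)+2\ln\tfrac1\alpha}+Cw,\qquad
R_t\le\LL(V_t)+Cw\Big(w+\sqrt{\LL(V_t)+\ln\tfrac1\alpha}\Big).
\]
In particular, on every path with $V_t\uparrow\infty$ and $\sup_tW_t<\infty$, we have $R_t\le(1+o(1))\ln\ln V_t$ and $\limsup_t\|S_t\|/\sqrt{2V_t\ln\ln V_t}\le1$.
\end{corollary}

When $A$ consists of unit vectors, $R_t$ is the regret against all multiples of vectors in $A$. For $d=1$, it is the regret studied by \citet{ar2025}. For $k$-sparse bets, $w^2$ is of order $k\ln(ed/k)$.

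\paragraph{Mixtures from concentration inequalities.} Inequality~\eqref{eq:norm} also shows that a mixture lies behind inequalities that were not proved with a martingale at all.

\begin{corollary}\label{cor:all}
There is a universal constant $c$ with the following property. Let $\alpha\le1/3$, and let $\mathcal C_1,\mathcal C_2,\dots$ be closed, convex, symmetric subsets of $\R^d$ with $P[\forall t:G_t\in\mathcal C_t]\ge1-\alpha$. Then there is a prior such that every path in $\calE_\alpha$ satisfies $S_t\in c\,\mathcal C_{\lceil V_t\rceil}$ for all $t$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:main}.

\paragraph{All horizons at once.} The prior in Theorem~\ref{th:main} depends on $T$. A single prior can serve all horizons, at an additive price.

\begin{theorem}\label{th:anytime}
Let $h:(0,\infty)\to[0,\infty)$ be nondecreasing with $\int_1^\infty e^{-h(v)}\,dv/v<\infty$; for example, $h(v)=\LL(v\vee1)$. There is a constant $C_h$, depending only on $h$, such that for every $d$ and every Gaussian strategy $U$, some prior $\pi$ satisfies
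\[
r_\pi(\theta,v)\le r_U(\theta,\lceil18v\rceil)+\min\Big\{\frac d{34},\ h(v)+C_h\Big\}+\ln2\qquad\text{for all $\theta$ and all }v>0 .
\]
\end{theorem}

\begin{proof}
We build one prior for each term of the minimum. Averaging the two costs $\ln2$.

For $j\ge0$, let $\pi_j$ be the prior that Theorem~\ref{th:main} gives for $r_U(\cdot,2^j)$. Mix these priors with weights proportional to $1$ for $j=0$ and to $e^{-h(2^j/18)}$ for $j\ge1$. These numbers have a finite sum, which we call $e^{C_h}$. Given $v$, take the least $j\ge0$ with $2^j\ge9v$. Then $2^j\le\lceil18v\rceil$, and $\pi_j$ has weight at least $e^{-h(v)-C_h}$. This gives the second term.

For the first term, we use a finite de Finetti argument. Let $\mathcal P_a$ denote convolution with the density $\varphi_a$ of $N(0,aI_d)$, and let
\[
\Gamma_t(y):=\sup_\theta e^{f(\theta;y,t)-r_U(\theta,t)}.
\]
Fix $N$, and define the Snell envelope by $u_N:=\Gamma_N$ and $u_t:=\max\{\Gamma_t,\mathcal P_1u_{t+1}\}$ for $1\le t<N$. Backward induction gives $u_t(G_t)\le U_t$ almost surely. Put $\delta_N:=u_N$ and $\delta_t:=u_t-\mathcal P_1u_{t+1}\ge0$, defined almost everywhere. Then
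\[
u_n=\sum_{t=n}^N\mathcal P_{t-n}\delta_t\quad\text{a.e.},\qquad \sum_{t=1}^N\E\,\delta_t(G_t)=\E\,u_1(G_1)\le1 .
\]
Let $\pi^N$ be the sum over $t$ of the images of the measures $\delta_t(y)\varphi_t(y)\,dy$ under $y\mapsto y/t$. It is a sub-probability measure. For $t\ge18v$, the inequality $|y-s|^2/(2(t-v))\ge f(y/t;\,y-s,\,t-v)$ gives
\[
\frac{\varphi_{t-v}(y-s)}{\varphi_t(y)}\le\Big(\frac t{t-v}\Big)^{d/2}e^{f(y/t;s,v)}\le e^{d/34}\,e^{f(y/t;s,v)} .
\]
Hence, whenever $n:=\lceil18v\rceil\le N$,
\[
e^{f(\theta;s,v)-r_U(\theta,n)}\le\mathcal P_{n-v}u_n(s)=\sum_{t=n}^N\mathcal P_{t-v}\delta_t(s)\le e^{d/34}\,W_{\pi^N}(s,v).
\]
Compactness removes the restriction $n\le N$.
\end{proof}

\paragraph{Proof sketch.} To prove Theorem~\ref{th:main}, we make the comparator $\theta$ random and observe it through the Gaussian channel~\eqref{eq:channel}. Step 1 bounds the average of any attainable regret from below by a weighted integral of the estimation error $m$. Step 2 builds a random bet $\eta$, unbiased for $\theta$, for which the information $I(\theta;\eta)$ plus half the variance is at most the same integral. Step 3 uses the law of $\eta$ as a prior, and removes the average over $\theta$ by duality. Unbiasedness makes the resulting bound independent of $s$, and so it is what handles unbounded data.

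\subsection{Proof of Theorem~\ref{th:main}}

Since $f(a\theta;s,v)=f(\theta;as,a^2v)$, we may assume that $T=9$. Fix a finite nonempty set $\Theta\subset\{r<\infty\}$. Let $\theta$ have any law $\rho$ on $\Theta$, define $Y_t$, $\hat\theta_t$ and $m$ by~\eqref{eq:channel}, and put
\[
\Psi(\rho):=\frac12\int_0^9m(t)\,dt+\frac34\int_9^\infty\frac{m(t)}{\sqrt t}\,dt .
\]
The three lemmas below are proved in Appendix~\ref{app:main}.

\subsubsection{Step 1: what every Gaussian strategy must pay}

\begin{lemma}\label{lem:area}
We have $\E\,r(\theta)\ge\Psi(\rho)$.
\end{lemma}

The first term of $\Psi$ is the usual mutual information lower bound. The second term arises because the guarantee must hold on every path, including paths that are atypical under $\theta$.

\subsubsection{Step 2: an unbiased random bet}

A sample from the posterior reveals less about $\theta$ than the observation does. The next lemma quantifies the saving.

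\begin{lemma}\label{lem:replica}
Let $t>0$, and let $\theta'$ be drawn from the conditional law of $\theta$ given $Y_t$, using independent randomness. Then
\[
I(\theta;\theta')\le I(\theta;Y_t)-\frac t4\,m(t).
\]
\end{lemma}

We start from a posterior sample, and correct its bias by following the martingale $\hat\theta_t$ up to an independent random time. Starting the correction adds variance, and the saving in Lemma~\ref{lem:replica} pays for exactly this. That cancellation is why no multiplicative constant appears in~\eqref{eq:main}.

\begin{lemma}\label{lem:unbiased}
There is a random vector $\eta$ such that $\E[\eta\mid\theta]=\theta$ and
\[
I(\theta;\eta)+\frac12\,\E|\eta-\theta|^2\le\Psi(\rho).
\]
\end{lemma}

\subsubsection{Step 3: from random bets to a prior}

For $u\in\Theta$ and a prior $\pi$, define
\[
c(u,\pi):=\inf\Big\{\KL(\kappa\|\pi)+\frac12\int|\eta-u|^2\,\kappa(d\eta)\ :\ \kappa\text{ is a law with mean }u\Big\}.
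\]
If $\kappa$ has mean $u$ and finite variance, then~\eqref{eq:dv} gives
\[
\ln W_\pi(s,v)\ge f(u;s,v)-\frac v2\int|\eta-u|^2\,\kappa(d\eta)-\KL(\kappa\|\pi).
\]
Therefore $r_\pi(u,v)\le c(u,\pi)$ for all $0<v\le1$.

Let $\mathcal Y$ be the set of vectors $y\in\R^\Theta$ such that some prior satisfies $c(u,\pi)\le y_u$ for all $u\in\Theta$. This set is nonempty, upward closed, and contained in $[0,\infty)^\Theta$. It is convex because $\KL$ is jointly convex.

Suppose that $(r(u))_{u\in\Theta}$ is not in the closure of $\mathcal Y$. By the separation theorem and upward closedness, there is a probability vector $\rho$ with
\begin{equation}\label{eq:sep}
\sum_u\rho_u\,r(u)<\inf_{y\in\mathcal Y}\sum_u\rho_u\,y_u .
\end{equation}
As the vectors in $\mathcal Y$ are nonnegative, \eqref{eq:sep} remains true when we mix a small amount of the uniform law into $\rho$. So we may assume that $\rho$ has full support.

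Take $\eta$ from Lemma~\ref{lem:unbiased}. Let $\pi$ be its law, and let $\kappa_u$ be its conditional law given $\theta=u$. Since $\sum_u\rho_u\KL(\kappa_u\|\pi)=I(\theta;\eta)$, Lemmas~\ref{lem:unbiased} and~\ref{lem:area} give
\[
\sum_u\rho_u\,c(u,\pi)\le\Psi(\rho)\le\sum_u\rho_u\,r(u).
\]
This contradicts~\eqref{eq:sep}. Hence, for every finite $\Theta$ and every $\varepsilon>0$, some prior satisfies
\[
W_\pi(s,v)\ge e^{f(u;s,v)-r(u)-\varepsilon}\qquad\text{for all }u\in\Theta,\ s\in\R^d,\ 0<v\le1 .
\]
By compactness, one prior satisfies all these inequalities, for all $\Theta$ and $\varepsilon$. \hfill$\Box$

\section{Trade-off between horizons}\label{sec:trade}

The additive term in Theorem~\ref{th:anytime} came from a union bound, and one might expect a better argument to remove it. We now show that it cannot be removed, for any constant change of horizon.

Fix an integer $K\ge1$. Call a nondecreasing $h:(0,\infty)\to[0,\infty)$ a \emph{valid price in dimension $d$} if, for every Gaussian strategy $U$ in $\R^d$, some prior satisfies
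\[
r_\pi(\theta,v)\le r_U(\theta,\lceil Kv\rceil)+h(v)\qquad\text{for all $\theta$ and all }v>0 .
\]

\begin{theorem}\label{th:lower}
\leavevmode
\begin{enumerate}
\item If $h$ is a valid price in every dimension, then $\int_1^\infty e^{-h(v)}\,dv/v<\infty$.
\item If $h$ is a valid price in dimension $d$, then $h(v)\ge c_K\min\{d,\ln\ln v\}-C_K$ for all $v\ge e$, where $c_K,C_K>0$ depend only on $K$.
\item Theorem~\ref{th:main} fails, already for $d=1$, if $9$ is replaced by any number below $4$.
\end{enumerate}
\end{theorem}

For $K\ge18$, Theorems~\ref{th:anytime} and~\ref{th:lower} together give an exact test: $h$ plus some constant is valid in every dimension if and only if the integral converges. Thus $\ln\ln v+2\ln\ln\ln v+O(1)$ is enough, and $\ln\ln v+\ln\ln\ln v+O(1)$ is not.

The obstruction is that a strategy can use the same capital many times, while a prior cannot. Surround a bet $\theta$ by a cloud of bets that lie in many different directions. Until the data resolve the cloud, its average wealth is close to the wealth of $\theta$, except on an event that is cheap to insure. So the capital reserved for the cloud at a late horizon also serves $\theta$ at an early one. A mixture has no comparably cheap insurance. On the path $S_t=V_t\theta$ the cloud is of little use, and the prior needs separate mass near $\theta$. Repeating this at about $\ln V_t$ scales costs $\ln\ln V_t$. The proof is in Appendix~\ref{app:trade}.

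\section{Conclusions}\label{sec:conc}

We have related concentration, regret and mixtures in the sub-Gaussian game. A supermartingale that certifies a concentration inequality has small regret on its Ville event. Any regret guarantee, even one designed for exactly Gaussian data, is achieved by a mixture after a constant change of horizon. Ville's inequality then turns that mixture into a concentration inequality for all sub-Gaussian processes. The additive loss in the second step is zero at a single horizon, and of order $\min\{d,\ln\ln V_t\}$ over all horizons.

Three questions remain open. The best constant in Theorem~\ref{th:main} lies between $4$ and $9$, and we do not know its value. Our priors come from a minimax argument, and we give no efficient way to compute them. Finally, while Theorem~\ref{th:conj} applies to any iid null, the proof of Theorem~\ref{th:main} relies on the Gaussian channel. We have not extended it to the sub-$\psi$ games proposed by \citet{ar2025}.

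\appendix

\section{Proofs from Section~\ref{sec:warm}}\label{app:warm}

We use the inequality of \citet{lorden1970}: if a random walk has steps $\xi$ with $\E\xi>0$, then its expected overshoot when it first exceeds a nonnegative level is at most $\E\xi^2/\E\xi$.

\begin{proof}[Proof of Theorem~\ref{th:conj}]
\emph{Part 1.} Fix $t<T$. We work on the $\calF_t$-measurable event where
\[
\max_{s\le t}W_s\le1/\alpha,\qquad -\infty<\Lambda_t\le b_t,\qquad Q[\Lambda_T>b_T\mid\calF_t]\ge1/2 .
\]
Let $\tau$ be the first time $s>t$ with $\Lambda_s>b_T$. If $\tau\le T$, then $\Lambda_\tau>b_\tau$, so almost surely $\calE_\alpha$ fails, and hence $\sup_{s>t}W_s>1/\alpha$. The conditional form of Ville's inequality gives
\[
P[\tau\le T\mid\calF_t]\le\alpha W_t .
\]
Put $q:=Q[\tau\le T\mid\calF_t]\ge1/2$ and $O:=\Lambda_\tau-b_T$. By a change of measure, Jensen's inequality and Lorden's inequality,
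\begin{align*}
P[\tau\le T\mid\calF_t]&\ge e^{\Lambda_t-b_T}\,\E_Q\big[\mathbf 1_{\tau\le T}\,e^{-O}\mid\calF_t\big]\\
&\ge e^{\Lambda_t-b_T}\,q\,e^{-\E_Q[O\mid\calF_t]/q}
\ \ge\ \tfrac12\exp\Big\{\Lambda_t-b_T-\frac{2\,\E_Q\ell^2}{\E_Q\ell}\Big\}.
\end{align*}
Combining the two displays and taking logarithms proves the claim.

\emph{Part 2.} Apply Part 1 with $\ell(x)=f(\theta;x,1)$, simultaneously for all $\theta$ in a fixed countable dense set of nonzero multiples of vectors in $A$. Here $Q=N(\theta,I_d)$ and $2\,\E_Q\ell^2/\E_Q\ell=4+|\theta|^2$.

Given $t$ and a path, take $\theta$ in this set with a nearly optimal direction and with $\sqrt t\,|\theta|$ slightly above $\max\{1,\sqrt{2L_t^*}\}$. Then
\[
f(\theta;G_t,t)\ge L_t^*-1\qquad\text{and}\qquad1\le t|\theta|^2\le2L_t^*+2\le2b_t+2 .
\]
Under $Q$ and given $\calF_t$, the variable $\Lambda_T$ is Gaussian with mean at least $-1+(T-t)/(2t)>b_T$. So Part 1 applies, and
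\[
R_t\le1+b_T-\ln\frac1\alpha+\ln2+4+\frac{2b_t+2}{t},
\]
which implies~\eqref{eq:conj}.
\end{proof}

\section{Proofs from Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:area}]
Let $Z$ be independent of $\theta$. For $a\ge3$, define
\[
F(a):=\max_{u\in\Theta}\Big[3\ip{u-\theta}{Z}-\frac{3a}2|u-\theta|^2-r(u)\Big],
\]
and let $\hat u_a$ be the maximizer, with ties broken in a fixed order. Equivalently, $\hat u_a$ maximizes $3\ip{u}{a\theta+Z}-\frac{3a}2|u|^2-r(u)$. It is therefore a function of $a\theta+Z$. The pair $(\theta,a\theta+Z)$ has the law of $(\theta,Y_{a^2}/a)$, so $\E|\hat u_a-\theta|^2\ge m(a^2)$.

The function $F$ is piecewise linear, with $F'(a)=-\frac32|\hat u_a-\theta|^2$ at all but finitely many points, and $F(a)=-r(\theta)$ for large $a$. Integrating and taking expectations,
\begin{equation}\label{eq:area}
\E\,r(\theta)+\E F(3)=\frac32\int_3^\infty\E|\hat u_a-\theta|^2\,da\ \ge\ \frac34\int_9^\infty\frac{m(t)}{\sqrt t}\,dt .
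\end{equation}

Let $p_u$ be the density of $N(9u,9I_d)$, and put $q:=\max_{u\in\Theta}e^{-r(u)}p_u$. By~\eqref{eq:attain}, $\int q\le1$. With $Y:=9\theta+3Z$, we have $F(3)=\ln(q(Y)/p_\theta(Y))$. Writing $\bar p$ for the density of $Y$,
\[
-\E F(3)=I(\theta;Y)+\int\bar p\ln\frac{\bar p}{q}\ \ge\ I(\theta;Y)=\frac12\int_0^9m(t)\,dt ,
\]
by~\eqref{eq:immse}. Adding this to~\eqref{eq:area} proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:replica}]
Given $Y_t$, the vectors $\theta$ and $\theta'$ are independent and identically distributed. Hence $\E|\theta-\theta'|^2=2m(t)$, and the chain rule gives
\[
I(\theta;Y_t)-I(\theta;\theta')=I(\theta;Y_t\mid\theta').
\]
The law of $(\theta,\theta',Y_t)$ is symmetric in its first two entries, so $Y_t$ has law $N(t\theta',tI_d)$ given $\theta'$. Put $\mu:=\E[Y_t\mid\theta,\theta']$. Using~\eqref{eq:klmean} and then the symmetry,
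\[
I(\theta;Y_t\mid\theta')\ge\frac{\E|\mu-t\theta'|^2}{2t}
=\frac{\E|\mu-t\theta|^2+\E|\mu-t\theta'|^2}{4t}
\ge\frac t8\,\E|\theta-\theta'|^2=\frac t4\,m(t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unbiased}]
\emph{The truncation time.} Define a continuous nondecreasing function $g$ on $[6,\infty)$ as follows. Starting from $g(6)=3/2$, let it solve $g'=1-1/g$ until it reaches the value $3$. Along this solution, $g+\ln(g-1)$ increases at unit rate, so the value $3$ is reached at time $7.5+\ln4<9$. Keep $g=3$ until time $9$, and put $g(t)=\sqrt t$ afterwards. Almost everywhere,
\begin{equation}\label{eq:g}
\frac1g+g'\le1\ \text{ on }[6,9],\qquad \frac1{g(t)}+g'(t)=\frac3{2\sqrt t}\ \text{ for }t>9 .
\end{equation}
Let $\tau$ be independent of everything else, with $P[\tau=0]=1/3$ and $P[\tau\ge t]=1/g(t)$ for $t\ge6$.

\emph{The bet.} Let $\theta'$ be a posterior sample given $Y_6$, as in Lemma~\ref{lem:replica}. For $t\ge6$, put $H_t:=g(t)\mathbf 1_{\tau\ge t}$, which has mean $1$ and variance $g(t)-1$. Define
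\[
\eta:=\theta'+H_6\,(\hat\theta_6-\theta')+\int_6^\infty H_t\,d\hat\theta_t .
\]
Since $\theta=\hat\theta_6+\int_6^\infty d\hat\theta_t$,
\begin{equation}\label{eq:err}
\eta-\theta=(H_6-1)(\hat\theta_6-\theta')+\int_6^\infty(H_t-1)\,d\hat\theta_t .
\end{equation}
All integrals converge in $L^2$, because $m$ decays exponentially. Averaging~\eqref{eq:err} over $\tau$ alone gives zero, so $\E[\eta\mid\theta]=\theta$.

\emph{Variance.} The vector $\hat\theta_6-\theta'$ has conditional mean zero given $(\theta,Y,\tau)$, so the two terms in~\eqref{eq:err} are orthogonal. Also, $\E|\hat\theta_6-\theta'|^2=m(6)$, and $\E|\hat\theta_t-\hat\theta_s|^2=m(s)-m(t)$ for $s\le t$. By the It\^o isometry and integration by parts,
\begin{equation}\label{eq:var}
\E|\eta-\theta|^2=\frac{m(6)}2-\int_6^\infty(g-1)\,dm=m(6)+\int_6^\infty g'(t)\,m(t)\,dt .
\end{equation}

\emph{Information.} Since $\tau$ is independent of $\theta$, we have $I(\theta;\eta)\le I(\theta;\eta\mid\tau)$. If $\tau=0$, then $\eta=\theta'$. If $\tau=t\ge6$, then $\eta$ is a function of $(Y_s)_{s\le t}$ and independent randomness. So data processing, \eqref{eq:immse} and Lemma~\ref{lem:replica} give
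\begin{align}
I(\theta;\eta)&\le\frac13\Big(I(\theta;Y_6)-\frac32m(6)\Big)+\frac23\,I(\theta;Y_6)+\frac12\int_6^\infty\frac{m(t)}{g(t)}\,dt\notag\\
&=\frac12\int_0^6m(t)\,dt-\frac{m(6)}2+\frac12\int_6^\infty\frac{m(t)}{g(t)}\,dt .\label{eq:info}
\end{align}
Add half of~\eqref{eq:var} to~\eqref{eq:info}. The terms in $m(6)$ cancel, and~\eqref{eq:g} gives
\[
I(\theta;\eta)+\frac12\,\E|\eta-\theta|^2\le\frac12\int_0^6m\,dt+\frac12\int_6^\infty\Big(\frac1g+g'\Big)m\,dt\le\Psi(\rho).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lil}]
For each integer $i\ge1$, inequality~\eqref{eq:norm} with $\lambda=1$ and $n=i^2$ gives a prior $\pi_i$ such that
\[
\ln W_{\pi_i}(s,v)\ge\|s\|-v/2-3iw\qquad\text{for }0<v\le i^2 .
\]
Draw $i$ with probability $1/(i(i+1))$, and then draw $\eta\sim\pi_i$. Independently, draw $\lambda>0$ from the density $e^{-\LL(\lambda)}/(2\lambda)$, a variant of Robbins' density, which integrates to $1$. Let $\pi$ be the law of $\lambda\eta$.

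Fix $(s,v)$, and put $z:=\|s\|/\sqrt v$. Keep only the part of the mixture where $i=\lceil z\rceil+2$ and $y:=\lambda\sqrt v\in[z+1,z+2]$. On this part,
\[
\ln W_{\pi_i}(\lambda s,\lambda^2v)\ge yz-\frac{y^2}2-3iw\ge\frac{z^2}2-2-3w(z+3).
\]
This value of $i$ has probability at least $(z+4)^{-2}$. The function $\LL(v)$ is increasing and $2$-Lipschitz in $|\ln v|$, so $\LL(\lambda)\le\LL(v)+2\ln(z+2)$ on the chosen range of $\lambda$. That range therefore has probability at least $\frac12(z+2)^{-3}e^{-\LL(v)}$. Multiplying the three bounds proves~\eqref{eq:lilpath}.

Since $\sigma=1$, we have $w\ge\sqrt{2/\pi}$. So~\eqref{eq:lilpath} gives $R_t\le\LL(V_t)+C'w(z_t+1)$ for a universal $C'$. On $\calE_\alpha$, it follows that
\[
\frac{z_t^2}2\le\ln\frac1\alpha+\LL(V_t)+C'w(z_t+1).
\]
Solving this quadratic inequality gives the bound on $z_t$, and substituting it back gives the bound on $R_t$. Finally, a path with $\sup_tW_t<\infty$ lies in $\calE_\alpha$ for some $\alpha$, which gives the limiting statements.
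\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:all}]
We use the inequality of \citet{anderson1955}: translating a symmetric convex set does not increase its probability under a centered Gaussian law.

Realize $G_t$ as a Brownian motion $B$ at integer times. For $j\ge0$, let $J_j$ be the set of integers in $[2^j,2^{j+1})$, and put
\[
D_j:=\bigcap_{t\in J_j}\mathcal C_t,\qquad\Delta_j:=B_{2^j}-B_{2^{j-1}},\qquad\alpha_j:=P[\Delta_j\notin D_j].
\]
The increment $\Delta_j$ is independent of the pair formed by $(B_s)_{s\le2^{j-1}}$ and $(B_t-\Delta_j)_{t\in J_j}$. Apply Anderson's inequality to the vector $(\Delta_j,\dots,\Delta_j)$ and the set $\prod_{t\in J_j}\mathcal C_t$. This gives
\[
P\big[\forall t\in J_j:B_t\in\mathcal C_t\ \big|\ (B_s)_{s\le2^{j-1}}\big]\le1-\alpha_j .
\]
Hence the product of $1-\alpha_j$ over even $j$ is at least $1-\alpha$, and so is the product over odd $j$. It follows that $\alpha_j\le\alpha$ and $\sum_j\alpha_j\le2\ln(3/2)<1$.

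If $\alpha_j=0$, then $D_j=\R^d$ and this block needs no attention. Otherwise, let $\|\cdot\|_j$ be the seminorm with unit ball $D_j$, let $\sigma_j$ and $w_j$ be its parameters, and put $n_j:=2^{j+1}$. We have $P[\sqrt{n_j}\,\|Z\|_j>2]=\alpha_j\le1/3$. The one-dimensional Gaussian tail in the direction that attains $\sigma_j$, and Gaussian concentration around the median, give respectively
\[
n_j\sigma_j^2\ln(1/\alpha_j)\le C\qquad\text{and}\qquad\sqrt{n_j}\,w_j\le C,
\]
for a universal $C$. By~\eqref{eq:norm} with $\lambda=\ln(1/\alpha_j)$ and $n=n_j$, there is a prior $\pi_j$ with
\[
\ln W_{\pi_j}(s,v)\ge(\|s\|_j-4C)\ln(1/\alpha_j)\qquad\text{for }0<v\le n_j .
\]
Put $c:=4C+2$. Then $W_{\pi_j}(s,v)>\alpha_j^{-2}$ whenever $s\notin cD_j$ and $v\le n_j$.

The measure $\sum_j(\alpha_j^2/\alpha)\pi_j$ has mass at most $1$. Complete it to a prior. If $\lceil V_t\rceil\in J_j$ and $S_t\notin c\,\mathcal C_{\lceil V_t\rceil}$, then $S_t\notin cD_j$, and so $W_t>1/\alpha$.
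\end{proof}

\section{Proofs from Section~\ref{sec:trade}}\label{app:trade}

The first two parts of Theorem~\ref{th:lower} use the same construction. Let $\xi_1,\dots,\xi_J$ be independent random vectors such that each partial sum $\xi_1+\dots+\xi_j$ is uniform on a finite set $N_j$. Let $v_1<\dots<v_J$ be positive integers, and put $T_j:=Kv_j$. Write $\zeta_j:=\xi_{j+1}+\dots+\xi_J$, and let $\nu_j$ be its law. Define
\[
M_j:=W_{\nu_j}(G_{T_j},T_j),\qquad\Phi_j(\eta):=\sum_{\theta\in N_j}e^{-v_j|\theta-\eta|^2/2}.
\]
We have $\E M_j=1$ and $\E M_j^2=\E e^{T_j\ip{\zeta_j}{\zeta_j'}}$, where $\zeta_j'$ is an independent copy of $\zeta_j$.

\begin{lemma}\label{lem:tree}
If $h$ is a valid price in the ambient dimension, then for every $b>0$,
\[
\sum_{j=1}^Je^{-h(v_j)}\le\Big(b+\sum_{j=1}^JP[M_j<1/b]\Big)\ \sup_\eta\sum_{j=1}^J\Phi_j(\eta).
\]
\end{lemma}

\begin{proof}
Let $\nu_0$ be the law of $\xi_1+\dots+\xi_J$, and define the insurance payoffs
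\[
\Xi_j:=\frac1{|N_j|}\sum_{\theta\in N_j}e^{f(\theta;G_{T_j},T_j)}\ \mathbf 1\big\{W_{\nu_j}(G_{T_j}-T_j\theta,\,T_j)<1/b\big\}.
\]
A Gaussian shift gives $\E\,\Xi_j=P[M_j<1/b]$. Put $\Omega:=b+\sum_j\E\,\Xi_j$. Then
\[
U_t:=\frac1\Omega\Big(b\,W_{\nu_0}(G_t,t)+\sum_j\E[\Xi_j\mid G_1,\dots,G_t]\Big)
\]
is a Gaussian strategy. Since $f(\theta+\zeta;s,v)=f(\theta;s,v)+f(\zeta;s-v\theta,v)$, every $\theta\in N_j$ satisfies
\[
W_{\nu_0}(s,v)\ge\frac{e^{f(\theta;s,v)}}{|N_j|}\,W_{\nu_j}(s-v\theta,v).
\]
Whether or not the indicator in $\Xi_j$ equals one, it follows that $\Omega\,U_{T_j}\ge e^{f(\theta;G_{T_j},T_j)}/|N_j|$. Thus $r_U(\theta,T_j)\le\ln(\Omega|N_j|)$.

Let $\pi$ be a prior that matches $U$ at price $h$. Its regret bound at $(s,v)=(v_j\theta,v_j)$ reads
\[
\int e^{-v_j|\theta-\eta|^2/2}\,\pi(d\eta)\ge\frac{e^{-h(v_j)}}{\Omega|N_j|}.
\]
Summing over $\theta\in N_j$ and over $j$ proves the lemma.
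\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
\emph{Part 1.} Fix $J$, and put $\lambda:=16K$, $v_j:=\lambda^j$ and $a_j^2:=8\ln(n)/v_j$. We will let $n\to\infty$. Split $\R^{Jn}$ into $J$ blocks of $n$ coordinates. Let $\xi_j$ be $a_j$ times a uniformly chosen basis vector of block $j$.

For $i>j$, we have $T_ja_i^2\le\frac12\ln n$. Hence $\E M_j^2\le(1+n^{-1/2})^J\to1$, and so $P[M_j<1/2]\to0$.

The function $\Phi_j$ factors over the blocks. In a block $i\le j$, the possible values of $\xi_i$ are at distance $\sqrt2\,a_i$ from each other. So all terms except the largest contribute at most $ne^{-v_ja_i^2/4}\le1/n$ in total to that factor. Therefore
\[
\Phi_j(\eta)\le e^{-v_j\dist(\eta,N_j)^2/2}+(1+1/n)^J-1 .
\]
For $j'>j$, we have $\dist(N_j,N_{j'})\ge a_{j+1}$. Hence $\dist(\eta,N_j)\ge a_{j+1}/2$ for all but at most one $j$, and for these $j$ the exponential above is at most $n^{-1/\lambda}$. Thus $\sup_\eta\sum_j\Phi_j(\eta)\le1+o(1)$.

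Lemma~\ref{lem:tree} with $b=2$ now gives $\sum_{j\le J}e^{-h(\lambda^j)}\le2$. Since $J$ is arbitrary and $h$ is nondecreasing, the integral converges.

\emph{Part 2.} Let $\lambda$ be a sufficiently large integer, depending only on $K$. Let $\xi_j$ be uniform on $\{\pm\lambda^{-j}\}^d$, and put
\[
v_j:=\lambda^{2j+1},\qquad J:=\lceil e^{d/(64\lambda)}\rceil,\qquad\beta:=4K/\lambda\le1,\qquad\varepsilon:=2e^{-\lambda/2}.
\]

The variable $M_j$ is a product of $d$ independent copies of its one-dimensional version $M$. Each coordinate $\zeta$ of $\zeta_j$ is symmetric and satisfies $|\zeta|\le2\lambda^{-j-1}$, so $T_j\zeta^2\le\beta$. This gives $M\ge e^{-\beta/2}$ and $\E(M-1)^2\le\cosh\beta-1\le\beta^2$. Consequently,
\[
\E M^{-1}=1+\E\frac{(M-1)^2}{M}\le1+2\beta^2,\qquad\text{and so}\qquad P[M_j<1/b]\le\frac{e^{2\beta^2d}}{b}.
\]
With $b=\sqrt J$, the first factor in Lemma~\ref{lem:tree} is at most $2\sqrt J\,e^{2\beta^2d}$.

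Next, $\Phi_j(\eta)=\prod_{k\le d}\phi_j(\eta_k)$, where $\phi_j$ is the same sum over the one-dimensional set $N_j^1$. The points of $N_j^1$ are $2\lambda^{-j}$-separated, so
\[
\phi_j(y)\le e^{-v_j\dist(y,N_j^1)^2/2}+\sum_{i\ge1}e^{-\lambda i^2/2}\le e^{-v_j\dist(y,N_j^1)^2/2}+\varepsilon .
\]
For $j'>j$, we have $\dist(N_j^1,N_{j'}^1)\ge\lambda^{-j-1}/2$. So for all but at most one $j$, we have $\dist(y,N_j^1)\ge\lambda^{-j-1}/4$, and then $\phi_j(y)\le e^{-1/(32\lambda)}+\varepsilon\le e^{-1/(64\lambda)}$. By the inequality of arithmetic and geometric means,
\[
\sum_j\Phi_j(\eta)\le\sup_y\sum_j\phi_j(y)^d\le e^{\varepsilon d}+Je^{-d/(64\lambda)}\le3e^{\varepsilon d}.
\]

Lemma~\ref{lem:tree} gives $Je^{-h(v_J)}\le6\sqrt J\,e^{(2\beta^2+\varepsilon)d}$. For large $\lambda$, we have $2\beta^2+\varepsilon\le1/(256\lambda)$, and hence
\[
h(v_J)\ge\frac{d}{256\lambda}-\ln6,\qquad\text{while}\qquad\ln\ln v_J\le d+C_K'
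\]
for a constant $C_K'$. For a general $v$, run this construction in a coordinate subspace of dimension $d':=\min\{d,\lfloor\ln\ln v-C_K'\rfloor\}$; if $d'<1$, the claim follows from $h\ge0$. The remaining coordinates can only decrease $\Phi_j$. Since $v_J\le v$ and $h$ is nondecreasing, the claim follows.

\emph{Part 3.} Let $d=1$, and let $\mathsf N$ be the standard normal distribution function. The function equal to $\ln(2\mathsf N(a\sqrt T))$ at $\pm a$, and to $\infty$ elsewhere, is attainable at horizon $T$. Suppose that a prior achieves this regret at $v=1$. Adding its regret bounds at $s=a$ and $s=-a$ gives
\[
\sup_\eta\big[e^{-(a-\eta)^2/2}+e^{-(a+\eta)^2/2}\big]\ \ge\ \frac1{\mathsf N(a\sqrt T)}\ =\ 1+e^{-(T/2+o(1))a^2}\qquad\text{as }a\to\infty .
\]
It suffices to consider $\eta=a-y$ with $0\le y\le a$, where the bracket equals $e^{-y^2/2}(1+e^{-2a(a-y)})$. For $y\le1/a$, this is at most $1+e^{2-2a^2}$. For $y>1/a$ and large $a$, it is at most $1$, as one sees by treating $y\le a/2$ and $y>a/2$ separately. Comparing the exponents gives $T\ge4$.
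\end{proof}

\end{document}
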